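\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ug}{\underline{g}}
\newcommand{\og}{\overline{g}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{flushleft}
{\Large\bf Efficient estimation in bearings-only tracking when the law of the trajectory noise is unknown.}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT.
Gassiat and Landelle introduced a semiparametric model for bearings-only tracking, and left open the computation of its efficient Fisher information and the construction of an efficient estimator. We solve both problems when the observation noise is Gaussian, or has a suitable analytic density, and the trajectory of the target relative to the observer does not cross itself. The efficient information has a closed form and is attained by least squares with estimated weights. The same estimator has the exact local asymptotic minimax risk when the trajectory noise is a strongly mixing sequence of unknown law. The main tool is a rigidity property: a superposition of analytic functions of the bearings taken along an arc is harmonic only if almost all of these functions are affine. The formula can fail if the trajectory has a loop or if the noise density is not analytic.}

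\medskip
\noindent{\it Key words and phrases:} Bearings-only tracking, Semiparametric efficiency, Mixture models, Weighted least squares, Strong mixing.

\section{Introduction}

In bearings-only tracking (BOT), a moving observer measures the direction of a target but not its distance, and recovers the motion by fitting a parametric trajectory. A real target does not follow such a trajectory exactly. Gassiat and Landelle \cite{GL} account for this through the model
\begin{equation}\label{eq:model}
Y_k=\Psi\big(S_\theta(t_k)+\e_k,\,t_k\big)+V_k,\qquad t_k=k/n,\quad k=1,\dots,n.
\end{equation}
Here $S_\theta$ is the nominal trajectory, $\theta\in\Theta\subset\R^m$ is to be estimated, and $(\e_k)$ is an unobserved trajectory noise. The observation errors $V_k$ are i.i.d., centered and independent of $(\e_k)$, with known density $g$ and variance $\sigma^2$. For BOT with an observer at $O(t)$,
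\begin{equation}\label{eq:bot}
\Psi(x,t)=\arctan\frac{x_2-O_2(t)}{x_1-O_1(t)}\in[-\pi/2,\pi/2].
\end{equation}
Write $\psi_\theta(u,t)=\Psi(S_\theta(t)+u,t)$ and $\beta_\theta(t)=\psi_\theta(0,t)$. The law of the trajectory noise is unknown, and is only required to preserve the mean:
\begin{equation}\label{eq:mean}
\esp\,\psi_\theta(\e_1,t)=\beta_\theta(t)\qquad\text{for all }\theta\in\Theta,\ t\in[0,1].
\end{equation}

For i.i.d.\ noise with density $f^*$, it is proved in \cite{GL} that the least squares estimator (LSE) is asymptotically normal, and that maximum likelihood is efficient when $f^*$ is \emph{known}. For unknown $f^*$, the efficient Fisher information $I^*$ is defined there as an infimum over perturbations of $f^*$. Section 4 of \cite{GL} asks for an explicit expression of $I^*$ and for a regular estimator that attains it. We know of no later work that provides either.

We answer both questions for BOT. Suppose that $g$ is Gaussian, or more generally satisfies Assumption \ref{ass:g} below, and that the relative trajectory $S_{\theta^*}-O$ does not cross itself. Let $v(t)$ be the variance of an observation made at time $t$. We prove that
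\begin{equation}\label{eq:IW}
I^*=I_W,\qquad\text{where}\quad I_W=\int_0^1\frac{\nabla\beta(t)\,\nabla\beta(t)^T}{v(t)}\,dt,
\end{equation}
and that a weighted least squares estimator is efficient. If the trajectory noise is dependent, the same formula, with $v(t)$ the long-run variance, gives the exact local asymptotic minimax risk.

The matrix $I_W$ is Chamberlain's bound \cite{Cham} for regression with an error law that may change arbitrarily with $t$, and estimated weights are known to attain it \cite{Car,Rob}. What is new is that one cannot do better in model (\ref{eq:model}), which is much smaller. A single density $f^*$ generates the error laws at all times, and these laws obey infinitely many linear constraints. For instance, during a uniform relative motion in direction $\phi_0$, the $j$th moment of $\cot(\psi_{\theta^*}(\e_1,t)-\phi_0)$, when it exists, is a polynomial of degree at most $j$ in $t$. These are the consistency conditions of fan-beam tomography \cite{Cla}. Identity (\ref{eq:IW}) says that no such constraint improves estimation to first order. On this distinction between global and local restrictions, see \cite{CS}.

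Model (\ref{eq:model}) is also a semiparametric mixture. Explicit efficient scores for mixtures are mostly known when there is a sufficient statistic for the latent variable \cite{BKRW,vdV96,FNV}, and there is none here. In general the efficient score is a projection on the functions whose expectation is free of the mixing law \cite{BKRW,Bon,BJW}. Our main task is to find all these functions for BOT.

Section \ref{sec:ls} defines the estimator and gives its limit law for any bounded $\Psi$, by classical arguments (Theorem \ref{th:wls}). Section \ref{sec:lik} contains the main result, Theorem \ref{th:main}. It also shows that the information drops to zero if (\ref{eq:mean}) is replaced by finitely many moment conditions (Theorem \ref{th:zero}). Section \ref{sec:further} proves optimality under dependent noise (Theorem \ref{th:dep}) and describes the limits of formula (\ref{eq:IW}).

The true parameter is $\theta^*$, and we omit it as a subscript. The symbol $\nabla$ denotes the gradient in $\theta$, and $C$ a constant that may change from line to line.

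\section{Weighted least squares estimation}\label{sec:ls}

We keep the observability and smoothness conditions of \cite{GL}, and add two integrability conditions.
\begin{assumption}\label{ass:reg}
$\Theta$ is compact and $\theta^*$ is an interior point. The function $\beta_\theta(t)$ is continuous, and near $\theta^*$ it has two derivatives in $\theta$, continuous in $(\theta,t)$. One has $\beta_\theta=\beta$ only for $\theta=\theta^*$, and $I_R=\int_0^1\nabla\beta\nabla\beta^Tdt$ is non singular. Finally $\Psi$ is bounded and $\esp V_1^4<\infty$.
\end{assumption}
If $\mu$ is the law of a stationary sequence $(\e_k)_{k\in\mathbb Z}$, let $\mu^{(l)}$ be the law of $(\e_1,\dots,\e_l)$ and
$$
\alpha_\mu(q)=\sup\big\{|\mu(E\cap E')-\mu(E)\mu(E')|:\ E\in\sigma(\e_k,k\le0),\ E'\in\sigma(\e_k,k\ge q)\big\}.
$$
Fix a positive, nonincreasing and summable sequence $(c_q)_{q\ge1}$; the estimator will not depend on it. Let $\cal M$ be the set of stationary laws that satisfy (\ref{eq:mean}) and $\alpha_\mu(q)\le c_q$ for all $q$. We equip it with the distance $\mathsf d(\mu,\nu)=\sum_l2^{-l}\|\mu^{(l)}-\nu^{(l)}\|_{TV}$.
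\begin{assumption}\label{ass:mix}
The trajectory noise has law $\mu^*\in\cal M$, and $(\theta,t)\mapsto\psi_\theta(\e_1,t)$ is continuous in $\mu^*$-probability.
\end{assumption}
Define
$$
\gamma_q(t)=\sigma^21_{q=0}+\Cov\big(\psi(\e_0,t),\psi(\e_q,t)\big),\qquad v(t)=\sum_{q\in\mathbb Z}\gamma_q(t),
$$
and define $I_W$ by (\ref{eq:IW}). Ibragimov's covariance inequality gives $|\gamma_q|\le Cc_{|q|}$ for $q\neq0$. Hence $v$ is continuous, $v\ge\sigma^2$, and $I_W$ is non singular. For i.i.d.\ noise, $v=\gamma_0$.

Let $\overline\theta_n$ be the LSE, that is, a minimizer of $M_n(\theta)=n^{-1}\sum_k(Y_k-\beta_\theta(t_k))^2$, and let $\hat e_k=Y_k-\beta_{\overline\theta_n}(t_k)$. With $N=\lfloor\log n\rfloor$, split $\{1,\dots,n\}$ into intervals $B_1,\dots,B_N$ whose lengths differ by at most one. Let $\hat v_j$ be the larger of $\sigma^2$ and the average of $N^{-1}(\hat e_{k+1}+\dots+\hat e_{k+N})^2$ over the windows $\{k+1,\dots,k+N\}\subset B_j$. This is a local version of the moving block variance estimator \cite{Kun}. Set
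$$
\hat I_n=\frac1n\sum_{j}\sum_{k\in B_j}\frac{\nabla\beta_{\overline\theta_n}(t_k)\nabla\beta_{\overline\theta_n}(t_k)^T}{\hat v_j},\qquad
\hat\theta_n=\overline\theta_n+\hat I_n^{-1}\,\frac1n\sum_j\sum_{k\in B_j}\frac{\hat e_k\,\nabla\beta_{\overline\theta_n}(t_k)}{\hat v_j},
$$
with $\hat\theta_n=\overline\theta_n$ when this is not defined.

\subsection{Asymptotic normality}

We let the parameters move with $n$, so that regularity is part of the statement.
\begin{thm}\label{th:wls}
Under Assumptions \ref{ass:reg} and \ref{ass:mix}, let $\theta_n\to\theta^*$ and let $\mu_n\in\cal M$ satisfy $\mathsf d(\mu_n,\mu^*)\to0$. Then, under $\PP_{\theta_n,\mu_n}$, $\hat I_n$ converges in probability to $I_W$, and
$$
\sqrt n(\hat\theta_n-\theta_n)=I_W^{-1}\frac1{\sqrt n}\sum_{k=1}^n\frac{\nabla\beta(t_k)}{v(t_k)}\big(Y_k-\beta_{\theta_n}(t_k)\big)+o_\PP(1)
$$
converges in distribution to ${\cal N}(0,I_W^{-1})$.
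\end{thm}
\begin{proof}
The errors $e_k=Y_k-\beta_{\theta_n}(t_k)$ are centered, and
\begin{equation}\label{eq:cov}
|\Cov(e_k,e_{k+q})|\le Cc_q\quad(q\ge1),\qquad \max_k|\Cov(e_k,e_{k+q})-\gamma_q(t_k)|\to0\quad(q\ge0).
\end{equation}
In particular, for deterministic numbers $x_k$,
\begin{equation}\label{eq:op}
\esp\Big(\sum_kx_ke_k\Big)^2\le C\sum_kx_k^2 .
\end{equation}
By (\ref{eq:op}) and a finite covering, $n^{-1}\sum_ke_k\varphi(t_k)\to0$ in probability, uniformly over $\varphi$ in any compact subset of $C[0,1]$. Thus $M_n(\theta)-M_n(\theta_n)$ converges uniformly to $\int(\beta_\theta-\beta)^2dt$, and $\overline\theta_n\to\theta^*$. For the same reason the Hessian of $M_n$ tends to $2I_R$ uniformly between $\theta_n$ and $\overline\theta_n$. Since $\nabla M_n(\theta_n)=O_\PP(n^{-1/2})$ by (\ref{eq:op}), we get $\overline\theta_n-\theta_n=O_\PP(n^{-1/2})$.

Let $s_k=N^{-1}(e_{k+1}+\dots+e_{k+N})^2$, let $\tilde v_j$ be its average over the windows in $B_j$, and let $v_j=\esp\tilde v_j\ge\sigma^2$. By (\ref{eq:cov}), $\max_j\max_{k\in B_j}|v_j-v(t_k)|\to0$. We have $\esp s_k^2\le CN^2$ and $\esp(s_k\mid\e)\le CN$. Disjoint windows are independent given $\e$, so $|\Cov(s_k,s_{k+q})|\le CN^2c_{q-N+1}$ for $q\ge N$. Hence $\tilde v_j$ has variance at most $CN^4/n$. Replacing $e_k$ by $\hat e_k$ changes $\tilde v_j^{1/2}$ by at most $N^{1/2}\max_k|\hat e_k-e_k|$. Therefore
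$$
\max_j|\hat v_j-v_j|=O_\PP(N^{5/2}n^{-1/2}),
$$
and $\hat I_n\to I_W$.

Uniformly in $k$, $\hat e_k=e_k-\nabla\beta_{\overline\theta_n}(t_k)^T(\overline\theta_n-\theta_n)+O_\PP(1/n)$. So
$$
\sqrt n\,\hat I_n(\hat\theta_n-\theta_n)=\sum_j\frac1{\hat v_j}\,\frac1{\sqrt n}\sum_{k\in B_j}e_k\nabla\beta_{\overline\theta_n}(t_k)+o_\PP(1).
$$
Expand $\nabla\beta_{\overline\theta_n}=\nabla\beta_{\theta_n}+\nabla^2\beta\,(\overline\theta_n-\theta_n)+o_\PP(n^{-1/2})$ and apply (\ref{eq:op}) in each $B_j$. This shows that replacing $\overline\theta_n$ by $\theta_n$ and $\hat v_j$ by $v_j$ on the right costs $o_\PP(1)$. The weights are now deterministic and uniformly close to $\nabla\beta(t_k)/v(t_k)$, so (\ref{eq:op}) gives the expansion.

By (\ref{eq:cov}), the variance of $n^{-1/2}\sum_ke_k\nabla\beta(t_k)/v(t_k)$ tends to $I_W$. This sum splits into two independent parts. The part containing the $V_k$ obeys Lyapunov's theorem. For the other we use a special case of \cite[Corollary 1]{Rio}: for a centered, uniformly bounded triangular array whose strong mixing coefficients are dominated by one summable sequence, the row sums divided by $\sqrt n$ are asymptotically normal as soon as their variance converges.
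\end{proof}

The statistic $n(\hat\theta_n-\theta^*)^T\hat I_n(\hat\theta_n-\theta^*)$ is thus asymptotically $\chi^2_m$. It gives confidence regions of exact asymptotic level, whereas those of \cite[Theorem 3]{GL} are conservative.

For i.i.d.\ noise, the asymptotic covariance of the LSE is $I_M^{-1}=I_R^{-1}(\int v\nabla\beta\nabla\beta^Tdt)I_R^{-1}$, by \cite[Theorem 2]{GL}. With $c=(I_R^{-1}-v^{-1}I_W^{-1})\nabla\beta$, one has $I_M^{-1}-I_W^{-1}=\int v\,cc^Tdt\ge0$. If $c(t)=0$ and $\nabla\beta(t)\ne0$, then $v(t)$ is an eigenvalue of $I_RI_W^{-1}$. Hence, when $\nabla\beta$ does not vanish, the two covariances are equal only if $v$ is constant.

\subsection{Application to BOT}

From now on $\Psi$ is given by (\ref{eq:bot}). We identify $\R^2$ with $\C$ and write $z_\theta(t)=S_\theta(t)-O(t)$. As in \cite{GL}, the denominator in (\ref{eq:bot}) must not vanish along nominal trajectories, and we take it positive.
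\begin{assumption}\label{ass:geo}
$z_\theta(t)$ and $\nabla z_\theta(t)$ are continuous in $(\theta,t)$, and $\re z_\theta(t)>r$ on $\Theta\times[0,1]$ for some $r>0$.
\end{assumption}
Let $K=\{u\in\C:\re u\ge-r\}$. For $u\in K$ we have $\psi_\theta(u,t)=\arg(z_\theta(t)+u)$, which is harmonic in $u$ and has a bounded gradient in $\theta$. The continuity in Assumption \ref{ass:mix} holds if $\e_1$ takes its values in $K$ or has a density. Every isotropic law carried by $K$ satisfies (\ref{eq:mean}), by the mean value property. For i.i.d.\ noise with such a law, the series of $\log(1+\e_1/z(t))$ gives
\begin{equation}\label{eq:iso}
v(t)=\sigma^2+\frac12\sum_{j\ge1}\frac{\esp|\e_1|^{2j}}{j^2\,|z(t)|^{2j}} .
\end{equation}
If this noise is not zero and $\nabla\beta$ does not vanish, $\hat\theta_n$ therefore improves on the LSE unless the range $|z(t)|$ is constant.

\section{Likelihood and efficiency}\label{sec:lik}

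The lower bound needs one assumption on the geometry and one on the observation noise.
\begin{assumption}\label{ass:arc}
The map $t\mapsto z(t)$ is one-to-one, and its image $\Gamma$ has zero area.
\end{assumption}
The area is zero as soon as the speeds are bounded. The map is one-to-one if the bearing or the range is strictly monotone. It is also one-to-one for a target in uniform linear motion that is faster than the observer, whatever the manoeuvres. This is the situation simulated in \cite{GL}.

\begin{assumption}\label{ass:g}
The density $g$ is positive and extends holomorphically to a strip $\mathbb S=\{|\im\omega|<\kappa\}$, $0<\kappa<\infty$. With $\ug(y)=\min_{|x|\le\pi/2}g(y-x)$:
\begin{itemize}
\item[(a)] $\int\sup_{\omega\in Q}|g(y-\omega)|^4\,\ug(y)^{-3}dy<\infty$ for every compact $Q\subset\mathbb S$;
\item[(b)] if $h\in L^2(\ug)$ and $\int h(y)g(y-x)dy=0$ for all real $x$, then $h=0$.
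\end{itemize}
\end{assumption}
For a Gaussian density, $\sup_Q|g(y-\omega)|\le Ce^{C|y|}\ug(y)$, and (b) is the injectivity of the Laplace transform. For the logistic density, $\sup_Q|g(y-\omega)|\le C\ug(y)$, and (b) is the injectivity of the Stieltjes-type transform $\int_0^\infty h(\log u)(e^x+u)^{-2}du$.

Since $\ug$ is integrable, (a) also holds with the exponents $2$ and $-1$. We fix a compact neighborhood $Q_0$ of $[-\pi/2,\pi/2]$ in $\mathbb S$ and put $\og(y)=\sup_{Q_0}|g(y-\omega)|$. By Cauchy's inequality, $|g'(y-x)|\le C\og(y)$ for $|x|\le\pi/2$.

\subsection{The efficient Fisher information}

We define scores for $l$ observations made at the same time. The i.i.d.\ model corresponds to $l=1$, and larger $l$ will serve in Section \ref{sec:further}. For a finite signed measure or an integrable function $b$ on $\C^l$, let
$$
p_{\theta,b}(y,t)=\int\prod_{i=1}^lg\big(y_i-\psi_\theta(u_i,t)\big)\,b(du),\qquad y\in\R^l .
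$$
Call a probability $\nu$ on $\C^l$ \emph{admissible} if its $l$ marginals satisfy (\ref{eq:mean}), and if it is carried by $K^l$ or has a density with integrable gradient. Then $\nabla p_{\theta,\nu}(y,t)$ exists, is continuous in $(\theta,t)$, and is bounded by $C\og^{\otimes l}(y)$. In the second case this follows from the change of variables $x_i=z_\theta(t)+u_i$. The same change of variables shows that $p_{\theta,b}$ is continuous in $(\theta,t)$ for every integrable function $b$.

Given an admissible $\nu$, write $p=p_{\theta^*,\nu}$, so that $p\ge\ug^{\otimes l}$. Let $\cal L$ be the Hilbert space of functions $h(y,t)$ such that
$$
\int h(y,t)p(y,t)\,dy=0\ \text{ for a.e.\ }t,\qquad \|h\|^2=\iint h^2p\,dy\,dt<\infty .
$$
The score for $\theta$ is $\dot\ell=\nabla p/p\in{\cal L}^m$. The score of an integrable function $b$ with $\int b=0$ is $Ab=p_{\theta^*,b}/p\in\cal L$. Let $\one=(1,\dots,1)^T$, and let $\Sigma_l(t)\ge\sigma^2\mathrm{Id}$ be the covariance matrix of $p(\cdot,t)$. Consider the closed subspace
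$$
{\cal W}=\big\{w(t)^T(y-\beta(t)\one):\ w\in L^2([0,1],\R^l)\big\}.
$$
Differentiating $\int y_i\,p_{\theta,\nu}\,dy=\beta_\theta(t)$ gives $\int(y_i-\beta)\,\dot\ell\,p\,dy=\nabla\beta$. So the projection of $\dot\ell$ on $\cal W$ and its Gram matrix are
\begin{equation}\label{eq:proj}
\tilde\ell=\nabla\beta\;\one^T\Sigma_l^{-1}(y-\beta\one),\qquad I_l=\int_0^1(\one^T\Sigma_l^{-1}\one)\,\nabla\beta\nabla\beta^Tdt .
\end{equation}

Following \cite{GL}, let $\cal F$ be the set of all probability densities on $\R^2$ that satisfy (\ref{eq:mean}).
\begin{assumption}\label{ass:iid}
The $\e_k$ are i.i.d.\ with density $f^*\in\cal F$, and $f^*$ vanishes outside $K$ or has an integrable gradient.
\end{assumption}
Take $l=1$ and $\nu=f^*$, so that $I_1=I_W$. The perturbations used in \cite{GL} form the convex cone
$$
{\cal B}=\{b:\ f^*+\delta b\in{\cal F}\text{ for some }\delta>0\};
$$
the further requirement $\|Ab\|<\infty$ made there is automatic here. An estimator $T_n$ is \emph{regular} if $\sqrt n(T_n-\theta^*)-a$ has a limit law under $(\theta^*+a/\sqrt n,f^*+b/\sqrt n)$ that does not depend on $(a,b)\in\R^m\times\cal B$. The efficient Fisher information is defined by
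\begin{equation}\label{eq:Istar}
a^TI^*a=\inf_{b\in\mathrm{span}\,{\cal B}}\|a^T\dot\ell+Ab\|^2 .
\end{equation}
In \cite{GL} the infimum is written over $\cal B$. We take the span so that it is always a quadratic form.

\begin{thm}\label{th:main}
Under Assumptions \ref{ass:reg} and \ref{ass:geo} to \ref{ass:iid}:
\begin{itemize}
\item[(i)] The efficient score is $\nabla\beta(t)(y-\beta(t))/v(t)$, and $I^*=I_W$. If $f^*$ is bounded away from zero on some disc contained in $K$, the infimum in (\ref{eq:Istar}) may be taken over $\cal B$.
\item[(ii)] The limit law of any regular estimator is the convolution of ${\cal N}(0,I_W^{-1})$ with a probability measure. The estimator $\hat\theta_n$ is regular with limit law ${\cal N}(0,I_W^{-1})$, hence asymptotically efficient.
\end{itemize}
\end{thm}
The proof occupies the next two subsections.

\subsection{Harmonic superpositions of functions of the bearings}

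\begin{prop}\label{prop:rigid}
Under Assumptions \ref{ass:geo} and \ref{ass:arc}, let $H(\omega,t)$ be measurable on $\mathbb S\times[0,1]$, holomorphic in $\omega$, real for real $\omega$, and such that $\int_0^1\sup_{\omega\in Q}|H(\omega,t)|\,dt<\infty$ for every compact $Q\subset\mathbb S$. Let
$$
F(u)=\int_0^1H\big(\arg(z(t)+u),t\big)\,dt,\qquad u\in K .
$$
If $F$ is harmonic on an open disc $D\subset K$, then $H(\cdot,t)$ is affine for a.e.\ $t$. If $F$ is constant on $D$, then $H(\cdot,t)$ is constant for a.e.\ $t$.
\end{prop}
The proof borrows two ideas from tomography. We first obtain moment conditions of Helgason--Ludwig type \cite{Nat}. We then give the direction a complex value, which makes the transport operator elliptic, as in Novikov's inversion of the attenuated X-ray transform \cite{Nov}.

\begin{proof}
Write $z_t=z(t)$, $R=\max|z_t|$ and $H'=\partial_\omega H$.

\emph{Step 1: expansion at infinity.} For real $\phi$ and $|s|<1/R$, put
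$$
\omega_t(s,\phi)=\phi+\arg(1+sz_te^{-i\phi}),\qquad \Phi(s,\phi)=\int_0^1H\big(\omega_t(s,\phi),t\big)\,dt .
$$
Both $F$ and $\Phi$ are real analytic. Indeed, near any point the first argument of $H$ extends holomorphically to a complex neighborhood independent of $t$, with values in a compact subset of $\mathbb S$. Hence $F$ is harmonic on $K$.

For small $s>0$ and $|\phi|<\pi/4$ we have $\Phi(s,\phi)=F(e^{i\phi}/s)$, so that $(s\partial_s)^2\Phi+\partial_\phi^2\Phi=0$. By analyticity this equation holds for all $|s|<1/R$ and all real $\phi$. The Taylor coefficients $\Phi_j(\phi)$ of $\Phi$ at $s=0$ thus satisfy
\begin{equation}\label{eq:ode}
\Phi_j''+j^2\Phi_j=0\quad\text{on }\R .
\end{equation}

\emph{Step 2: moment conditions.} Let
$$
\rho_t(\omega)=\frac{z_te^{-i\omega}-\bar z_te^{i\omega}}{2i},\qquad m_j(\omega)=\int_0^1H'(\omega,t)\,\rho_t(\omega)^j\,dt .
$$
The number $\omega=\omega_t(s,\phi)$ is an argument of $e^{i\phi}+sz_t$. Hence $\sin(\omega-\phi)=s\rho_t(\omega)$, that is, $\phi=\omega-\arcsin(s\rho_t(\omega))$. For small $s$ this is a diffeomorphism of $\R$, and $\partial_s\omega_t\,d\phi=\rho_t(1-s^2\rho_t^2)^{-1/2}d\omega$. So for $\chi\in C_c^\infty(\R)$,
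\begin{equation}\label{eq:change}
\int\chi(\phi)\,\partial_s\Phi(s,\phi)\,d\phi=\int_0^1\!\!\int\frac{\chi\big(\omega-\arcsin(s\rho_t(\omega))\big)}{\sqrt{1-s^2\rho_t(\omega)^2}}\,\rho_t(\omega)H'(\omega,t)\,d\omega\,dt .
\end{equation}
Define polynomials $P_j$ by $(1-x^2)^{-1/2}e^{X\arcsin x}=\sum_jP_j(X)x^j$. The left side solves the equation $(1-x^2)y''-3xy'=(1+X^2)y$. Therefore
$$
P_0=1,\qquad P_1=X,\qquad j(j+1)P_{j+1}=(X^2+j^2)P_{j-1},
$$
and the roots of $P_{j+1}$ are simple and equal to $ij,\,i(j-2),\dots,-ij$.

The $j$th Taylor coefficient in $x$ of $(1-x^2)^{-1/2}\chi(\omega-\arcsin x)$ is $P_j(-\partial_\omega)\chi(\omega)$. Comparing the coefficients of $s^{j-1}$ in (\ref{eq:change}) and integrating by parts gives $j\Phi_j=P_{j-1}(\partial_\omega)m_j$ for $j\ge1$. Also $\Phi_0'=m_0$. With (\ref{eq:ode}) we obtain $P_{j+1}(\partial_\omega)m_j=0$ for all $j\ge0$. Thus $m_j$ is a linear combination of $e^{ij\omega},e^{i(j-2)\omega},\dots,e^{-ij\omega}$, on $\R$ and hence on $\mathbb S$. Put $\tau=e^{2i\omega}$ and $L_\tau(x)=x-\tau\bar x$. We have shown that
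\begin{equation}\label{eq:moment}
\int_0^1H'(\omega,t)L_\tau(z_t)^j\,dt=(2ie^{i\omega})^jm_j(\omega)\quad\text{is a polynomial }\Pi_j(\tau).
\end{equation}

\emph{Step 3: a Cauchy transform.} Let $\omega$ lie on the line $\im\omega=\kappa/2$. Then $|\tau|=e^{-\kappa}$ and $(1-e^{-\kappa})|x|\le|L_\tau(x)|\le2|x|$. For $x\in\C\setminus\Gamma$ define
$$
G(x,\omega)=\int_0^1\frac{H'(\omega,t)}{L_\tau(x-z_t)}\,dt .
$$
For $|x|>4R/(1-e^{-\kappa})$, (\ref{eq:moment}) gives $G(x,\omega)=\sum_j\Pi_j(\tau)L_\tau(x)^{-j-1}$, locally uniformly in $\omega$. Each term is a holomorphic function of $\tau$ in the unit disc. Since $d\omega=d\tau/(2i\tau)$, it follows that
\begin{equation}\label{eq:two}
G(x,\omega+\pi)=G(x,\omega),\qquad \int_{i\kappa/2}^{i\kappa/2+\pi}\tau^k\,G(x,\omega)\,d\omega=0\quad(k\ge1).
\end{equation}
All terms in (\ref{eq:two}) are real analytic in $x\in\C\setminus\Gamma$, and the complement of a Jordan arc is connected. So (\ref{eq:two}) holds for every $x\notin\Gamma$, hence for almost every $x\in\C$.

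\emph{Step 4: inversion.} Let $\varphi\in C_c^\infty(\C)$. The map $L_\tau$ has Jacobian $1-|\tau|^2$, and in the variable $w=L_\tau(x)$ one has $\partial_{\bar x}+\tau\partial_x=(1-|\tau|^2)\partial_{\bar w}$. The Cauchy--Pompeiu formula in this variable reads
$$
\varphi(z)=-\frac1\pi\int_\C\frac{(\partial_{\bar x}+\tau\partial_x)\varphi(x)}{L_\tau(x-z)}\,dx,
$$
where $dx$ is the area measure. By Fubini's theorem,
\begin{equation}\label{eq:inv}
\int_0^1H'(\omega,t)\varphi(z_t)\,dt=-\frac1\pi\int_\C G(x,\omega)\,(\partial_{\bar x}\varphi+\tau\partial_x\varphi)(x)\,dx .
\end{equation}
The left side therefore has the two properties (\ref{eq:two}). As $z$ is one-to-one, the functions $\varphi\circ z$ are dense in $C[0,1]$. Using countably many values of $\omega$, we deduce that for a.e.\ $t$ the function $H'(\cdot,t)$ is $\pi$-periodic. Moving the contour to the real axis then gives
$$
\int_0^\pi e^{2ik\omega}H'(\omega,t)\,d\omega=0\qquad(k\ge1).
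$$
Since $H'$ is real on the real axis, this also holds for $k\le-1$. So $H'(\cdot,t)$ is a constant $w(t)$.

If $F$ is constant on $D$, then $2i\,\partial_uF=\int_0^1w(t)(u+z_t)^{-1}dt$ vanishes on $D$. By analyticity, $\int_0^1w(t)(x-z_t)^{-1}dt=0$ for all $x\notin\Gamma$. Formula (\ref{eq:inv}), with $w$ in place of $H'$ and $\tau=0$, gives $w=0$ a.e.
\end{proof}

\subsection{The tangent space and the proof of Theorem \ref{th:main}}

For an open disc $D\subset K$, let ${\cal B}_D^l$ be the space of functions $b\in C_c^\infty(D^l)$ such that $\int b(u)\zeta(u_i)\,du=0$ for every $i$ and every harmonic function $\zeta$ on $D$. Adding such a $b$ to a law preserves its total mass and condition (\ref{eq:mean}).

\begin{prop}\label{prop:tangent}
Under Assumptions \ref{ass:geo}, \ref{ass:arc} and \ref{ass:g}, for every $l$, every admissible $\nu$ and every $D$, the orthogonal complement of $A{\cal B}_D^l$ in $\cal L$ is $\cal W$.
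\end{prop}
\begin{proof}
For $h\in\cal L$ and $\omega\in\mathbb S^l$, let $H(\omega,t)=\int h(y,t)\prod_ig(y_i-\omega_i)\,dy$. Use $p\ge\ug^{\otimes l}$, Assumption \ref{ass:g}(a) and the Cauchy--Schwarz inequality. They show that $H(\cdot,t)$ is holomorphic, and that its supremum on a compact set is at most $C(\int h^2p\,dy)^{1/2}$, which is integrable in $t$. Moreover
\begin{equation}\label{eq:adj}
\langle h,Ab\rangle=\int b(u)F(u)\,du,\qquad F(u)=\int_0^1H\big(\psi(u_1,t),\dots,\psi(u_l,t),t\big)\,dt .
\end{equation}
If $h\in\cal W$, then $H=h$ because $g$ is centered. On $D^l$, $F$ is then a sum of harmonic functions of the separate variables $u_i$, so $h$ is orthogonal to $A{\cal B}^l_D$.

Conversely, let $h$ be orthogonal to $A{\cal B}_D^l$. For $\varphi\in C_c^\infty(D^l)$, the space ${\cal B}_D^l$ contains the Laplacian of $\varphi$ in any $u_i$, and every mixed second derivative of $\varphi$ in two different variables $u_i,u_j$. So on $D^l$ the function $F$ is harmonic in $u_i$, and its gradient in $u_i$ does not depend on $u'=(u_j)_{j\ne i}$.

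Fix $u'$, and apply Proposition \ref{prop:rigid} to $H$ as a function of $(\omega_i,t)$, with $\omega_j=\psi(u_j,t)$ for $j\ne i$. For a.e.\ $t$ it is affine in $\omega_i$, with some slope $w(t,u')$. The second part of Proposition \ref{prop:rigid}, applied to a difference, gives $w(\cdot,u')=w(\cdot,u'')$ a.e. Now let $u'$ range over a countable dense set, and note that $\psi(\cdot,t)$ is an open map on $D$. For a.e.\ $t$, $\partial_{\omega_i}H(\cdot,t)$ is then constant on a nonempty open subset of $\R^l$, and so everywhere. Thus $H(\cdot,t)$ is affine.

The function $h(\cdot,t)-H(\cdot,t)$ belongs to $L^2(\ug^{\otimes l})$, and has zero integral against every translate of $g^{\otimes l}$. By Assumption \ref{ass:g}(b) the functions $g(\cdot-x)/\ug$ are total in $L^2(\ug)$, so their tensor products are total in $L^2(\ug^{\otimes l})$. Hence $h(\cdot,t)$ is affine. Since it is centered and $\Sigma_l\ge\sigma^2\mathrm{Id}$, we get $h\in\cal W$.
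\end{proof}

Local asymptotic normality is Proposition 2 of \cite{GL}. Under our assumptions it follows from a standard expansion, which we shall use again.
\begin{lemma}\label{lem:lan}
For each $n$, let $\xi_{n,k}\ge-\sqrt n$ be at most $n$ independent centered variables. Assume that $\sup_{n,k}\esp\xi_{n,k}^4<\infty$ and $n^{-1}\sum_k\esp\xi_{n,k}^2\to s^2$. Then
$$
\sum_k\log\Big(1+\frac{\xi_{n,k}}{\sqrt n}\Big)=\frac1{\sqrt n}\sum_k\xi_{n,k}-\frac{s^2}2+o_\PP(1),
$$
and $n^{-1/2}\sum_k\xi_{n,k}$ converges in distribution to ${\cal N}(0,s^2)$.
\end{lemma}
\begin{proof}
We have $\PP(\max_k|\xi_{n,k}|>n^{1/3})\to0$, and $n^{-1}\sum_k\xi_{n,k}^2$ has variance $O(1/n)$. Expand the logarithm to second order and apply Lyapunov's theorem.
\end{proof}

Let $(a,b)\in\R^m\times\cal B$. The function $\sqrt n\,(p_{\theta^*+a/\sqrt n,\,f^*+b/\sqrt n}-p)$ is bounded by $C\og$, and for each $y$ it converges to $a^T\nabla p+p_{\theta^*,b}$ uniformly in $t$. By Assumption \ref{ass:g}(a), dominated convergence and Lemma \ref{lem:lan}, the log-likelihood ratio of this alternative equals
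\begin{equation}\label{eq:lan}
\frac1{\sqrt n}\sum_{k=1}^n(a^T\dot\ell+Ab)(Y_k,t_k)-\frac12\|a^T\dot\ell+Ab\|^2+o_\PP(1).
\end{equation}
Finitely many such sums are jointly asymptotically normal, with covariances given by the inner product of $\cal L$.

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) By (\ref{eq:mean}) and (\ref{eq:adj}), $A\cal B$ is orthogonal to $\cal W$. Let $D\subset K$ be a disc centered at $0$, and let $f_0\in\cal F$ be the uniform density on $D$. If $b\in{\cal B}_D^1$, then $f_0+\delta b\in\cal F$ for small $\delta>0$. So $\delta b$ is the difference of the two elements $f_0+\delta b-f^*$ and $f_0-f^*$ of $\cal B$. By Proposition \ref{prop:tangent}, the closed span of $A\cal B$ is ${\cal W}^\perp$, and (\ref{eq:proj}) gives the efficient score and $I^*=I_W$. If $f^*$ is bounded away from zero on a disc $D\subset K$, then ${\cal B}_D^1\subset\cal B$, so $A\cal B$ itself is dense in ${\cal W}^\perp$.

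(ii) The claim about $\hat\theta_n$ follows from Theorem \ref{th:wls}. For the convolution we use the characteristic function argument of \cite[Section 2.3]{BKRW}; that a convex cone suffices is known in the i.i.d.\ case \cite[Theorem 25.20]{vdV98}.

By (i), there are $b_1,\dots,b_q\in\cal B$ and a matrix $M$ such that the Gram matrix $J$ of $\dot\ell+M(Ab_1,\dots,Ab_q)^T$ is arbitrarily close to $I_W$. Let $W_n$ be the vector of normalized sums of $(\dot\ell,Ab_1,\dots,Ab_q)$, and let $T_n$ be regular. Along a subsequence, $(\sqrt n(T_n-\theta^*),W_n)$ converges in distribution to some $(Z,W)$, where $W$ is Gaussian with covariance $\Omega$. By (\ref{eq:lan}), Le Cam's third lemma and regularity,
$$
\esp\exp\Big(i\xi^T(Z-a)+x^TW-\tfrac12x^T\Omega x\Big)=\esp e^{i\xi^TZ}
$$
for all $\xi\in\R^m$ and $x=(a,c)\in\R^m\times[0,\infty)^q$. The left side is entire in $x$, so the identity holds for all complex $x$. Taking $a=-iJ^{-1}\xi$ and $c=M^Ta$ shows that $\xi\mapsto e^{\xi^TJ^{-1}\xi/2}\,\esp e^{i\xi^TZ}$ is a characteristic function. Let $J\to I_W$ and apply L\'evy's continuity theorem.
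\end{proof}

\subsection{The role of the mean condition}

One may know more about $f^*$ than (\ref{eq:mean}), for example its covariance. One may also wish to replace (\ref{eq:mean}) by a simpler condition such as $\esp\e_1=0$. The next result covers both cases.
\begin{thm}\label{th:zero}
Under the assumptions of Theorem \ref{th:main}, let $f^*$ be bounded away from zero on an open disc $D\subset K$. For $j\ge0$, let ${\cal C}_j$ be the space of functions in $C_c^\infty(D)$ whose moments of order at most $j$ vanish. Then for all $a\in\R^m$,
$$
\inf_{b\in{\cal B}\cap{\cal C}_j}\|a^T\dot\ell+Ab\|^2=a^TI_Wa,\qquad\inf_{b\in{\cal C}_j}\|a^T\dot\ell+Ab\|^2=0 .
$$
\end{thm}
\begin{proof}
Let $h\in\cal L$, with $H$ and $F$ as in (\ref{eq:adj}). The linear space ${\cal B}\cap{\cal C}_j$ contains all derivatives of order $j+1$ of $\Delta\varphi$, for $\varphi\in C_c^\infty(D)$. If $h$ is orthogonal to their scores, then $\Delta F$ is a polynomial on $D$, hence on $K$. But
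$$
\Delta F(u)=\int_0^1\frac{H''(\psi(u,t),t)}{|z(t)+u|^2}\,dt
$$
tends to zero at infinity in $K$. So $\Delta F=0$, and $h\in\cal W$ by Proposition \ref{prop:tangent}. This gives the first identity.

If $h$ is orthogonal to $A{\cal C}_j$, then $F$ itself is a polynomial. It is bounded on the half-plane $K$, so it is constant. By Proposition \ref{prop:rigid} and Assumption \ref{ass:g}(b), $h(\cdot,t)$ is constant for a.e.\ $t$, so $h=0$. Thus $A{\cal C}_j$ is dense in $\cal L$.
\end{proof}

So $\hat\theta_n$ remains efficient even if $f^*$ is known outside a small disc and finitely many of its moments are known too. Without (\ref{eq:mean}), the same knowledge gives zero information. Indeed (\ref{eq:lan}) also holds for $b\in{\cal C}_j$. For every $a$, one can thus choose $b\in{\cal C}_j$ so that the laws of the observations under $(\theta^*+a/\sqrt n,f^*+b/\sqrt n)$ and $(\theta^*,f^*)$ are eventually as close as one wishes in total variation. No coordinate of $\theta$ can then be estimated at rate $\sqrt n$ locally uniformly.

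\section{Further considerations}\label{sec:further}

\subsection{Dependent trajectory noise}

The nuisance parameter is now the whole law $\mu\in\cal M$, and $v$ is the long-run variance. We use the local minimax criterion with fixed neighborhoods, as in H\'ajek \cite{Haj}. Let
$$
{\cal U}_\delta=\{(\theta,\mu)\in\Theta\times{\cal M}:\ \|\theta-\theta^*\|<\delta,\ \mathsf d(\mu,\mu^*)<\delta\}.
$$
Let $\Lambda\ge0$ be a bounded continuous loss on $\R^m$ with convex symmetric sublevel sets, and put
$$
{\cal R}_{n,\delta}(T_n)=\sup_{(\theta,\mu)\in{\cal U}_\delta}\esp_{\theta,\mu}\Lambda\big(\sqrt n(T_n-\theta)\big).
$$
\begin{thm}\label{th:dep}
Under Assumptions \ref{ass:reg} to \ref{ass:g}, suppose that $\e_1\in K$ almost surely. For every sequence of estimators $T_n$ and every $\delta>0$,
$$
\liminf_{n\to\infty}{\cal R}_{n,\delta}(T_n)\ \ge\ \int\Lambda\,d{\cal N}(0,I_W^{-1})\ =\ \lim_{\delta'\to0}\limsup_{n\to\infty}{\cal R}_{n,\delta'}(\hat\theta_n).
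$$
\end{thm}
\begin{proof}
The equality follows from Theorem \ref{th:wls}, which holds along every convergent sequence of parameters. For the inequality we build a parametric submodel of ${\cal U}_\delta$ in which the noise consists of independent segments. Fix $\epsilon>0$ and an open disc $D\subset K$ centered at $0$.

\emph{Step 1: choice of the segments.} Starting from $\mu^*$, replace each $\e_k$, independently with probability $\eta$, by an independent uniform point of $D$. Call the resulting law $\nu$. The coefficient $\alpha_{\mu^*}(q)$ also bounds covariances of $[0,1]$-valued functions of the past and the future, so $\alpha_\nu\le\alpha_{\mu^*}$ and $\nu\in\cal M$. For small $\eta>0$ we have $\mathsf d(\nu,\mu^*)<\delta/2$, and the matrix $I_W^\nu$ computed under $\nu$ is within $\epsilon$ of $I_W$. Each $\nu^{(l)}$ is admissible and is at least $\eta^l$ times the uniform law on $D^l$.

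Let $\dot\ell_l$, $\Sigma_l$ and $I_l$ be attached to $\nu^{(l)}$ as in (\ref{eq:proj}), and let $v_\nu$ be the long-run variance under $\nu$. The covariances are summable uniformly in $t$, so $\Sigma_l\one=v_\nu\one+r_l$ with $\sup_t\|r_l\|^2=o(l)$. Since $\Sigma_l\ge\sigma^2\mathrm{Id}$,
$$
|l-v_\nu\one^T\Sigma_l^{-1}\one|=|\one^T\Sigma_l^{-1}r_l|=o(l).
$$
Hence $I_l/l\to I_W^\nu$.

For $0<\lambda<1$ let $\pi_l=\lambda^2(1-\lambda)^{l-1}$, so that $\sum_ll\pi_l=1$. Take $\lambda$ so small that $\sum_l\pi_lI_l$ is within $\epsilon$ of $I_W^\nu$. By Proposition \ref{prop:tangent}, there is $b_l\in({\cal B}_D^l)^m$ such that the Gram matrix $J_l$ of $\dot\ell_l+Ab_l$ is within $\epsilon$ of $I_l$. Put $J_0=(\int g'^2/g)\int_0^1\esp_\nu[\nabla\psi\nabla\psi^T(\e_1,t)]\,dt$. For $L$ large, the matrix
$$
J=\sum_{l\le L}\pi_lJ_l+\Big(\sum_{l>L}l\pi_l\Big)J_0
$$
is within $4\epsilon$ of $I_W$.

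\emph{Step 2: the submodel.} Cut each edge $(k,k+1)$ of $\mathbb Z$ independently with probability $\lambda$. Given the cuts, fill the segments independently. A segment of length $l$ receives the law $\nu^{(l)}+a^Tb_l/\sqrt n$ if $l\le L$, and the law $\nu^{(l)}$ otherwise. For fixed $a\in\R^m$ and large $n$, this defines a stationary law $\mu_{n,a}$ that satisfies (\ref{eq:mean}). Also $\mathsf d(\mu_{n,a},\nu)\le4\lambda+O(n^{-1/2})$, and we may assume $4\lambda<\delta/2$.

It remains to bound the mixing coefficients. Let $E$ and $E'$ be events of $(\e_k)_{k\le0}$ and $(\e_k)_{k\ge q}$. Suppose first that $q>2L$. The conditional probabilities of $E$ and $E'$ given the cuts depend on the edges in $(-\infty,L]$ and $[q-L,\infty)$ respectively, so they are independent. The conditional covariance is zero if a cut separates $0$ from $q$. Otherwise $0$ and $q$ lie in one unperturbed segment, and it is at most $c_q$ in absolute value. So $|\Cov(1_E,1_{E'})|\le(1-\lambda)c_q$.

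If $q\le2L$, remove the perturbation from the segments that contain $0$ or $q$. This changes the law by $O(n^{-1/2})$ in total variation. The two conditional probabilities now depend on the edges in $(-\infty,0]$ and $[q,\infty)$, and the same argument applies. So $\alpha_{\mu_{n,a}}(q)\le(1-\lambda)c_q+O(n^{-1/2})$ for these finitely many $q$. Therefore $(\theta^*+a/\sqrt n,\mu_{n,a})\in{\cal U}_\delta$ for large $n$.

\emph{Step 3: the likelihood.} Reveal the cuts, and the values of $\e_k$ in the segments longer than $L$. This can only lower the minimax risk, and the law of the revealed variables does not depend on $a$. Given these variables, the data split into independent pieces: one vector for each short segment, and one observation for each site of a long segment.

As in the proof of (\ref{eq:lan}), each piece contributes a factor $1+\xi/\sqrt n$ to the likelihood ratio of $a$ against $0$. The variables $\xi$ have bounded conditional fourth moments, and are linear in $a$ up to errors that tend to zero uniformly in $L^2$. The at most two short segments truncated by the ends of $\{1,\dots,n\}$ are thus negligible. Within a short segment the times differ by at most $L/n$, and the conditional information is continuous in these times.

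Segments of length $l$ occur with frequency $\pi_l$ per site. The ergodic theorem, applied on small subintervals of $[0,1]$, shows that the conditional information divided by $n$ tends to $J$ in probability. By Lemma \ref{lem:lan}, applied conditionally, the enlarged experiments are locally asymptotically normal with information $J$.

For such experiments with $J$ non singular, the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{vdVW} states that
$$
\sup_{{\cal A}\subset\R^m\text{ finite}}\ \liminf_{n\to\infty}\ \max_{a\in{\cal A}}\esp_a\Lambda\big(\sqrt n(T_n-\theta^*)-a\big)\ge\int\Lambda\,d{\cal N}(0,J^{-1}).
$$
By Step 2 the left side is at most $\liminf_n{\cal R}_{n,\delta}(T_n)$. Let $\epsilon\to0$.
\end{proof}

\subsection{Limits of the formula}

We return to i.i.d.\ noise. The space $\cal W$ is always orthogonal to $A\cal B$. So $I^*\ge I_W$, with equality if and only if the components of $\dot\ell-\tilde\ell$ lie in the closed span of $A\cal B$.

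Assumption \ref{ass:g} cannot be removed. For the Laplace density, $g(y-x)$ is a function of $y$ times a function of $x$ when $y>\pi/2\ge|x|$. The scores $\dot\ell$ and $Ab$ are then constant in $y$ on $(\pi/2,\infty)$, while $\tilde\ell$ is not. Hence $I^*\ne I_W$.

Assumption \ref{ass:arc} cannot be removed either.
\begin{prop}\label{prop:loop}
Under Assumptions \ref{ass:reg} and \ref{ass:geo}, let $g$ be Gaussian, and let two coordinates of $\theta$ act on $S_\theta$ as the translations of the plane. Suppose that on some interval $[t',t'']$ the curve $z$ is $C^1$, simple and closed, and that $\beta$ varies by less than $\pi/2$ there. If $f^*$ is uniform on the disc $\{|u|<\varrho\}$ and $\varrho$ is small enough, then $I^*\ne I_W$.
\end{prop}
\begin{proof}
We extend the inner product bilinearly to complex functions. Let
$$
h(y,t)=2e^{2\sigma^2}\,\dot z(t)\,e^{2iy}-e^{8\sigma^2}\,\overline{\dot z(t)}\,e^{4iy}\quad\text{for }t\in[t',t''],
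$$
and $h=0$ otherwise. Centering $h$ does not change its products with scores. On the loop, $H(\omega,t)=2\dot ze^{2i\omega}-\overline{\dot z}e^{4i\omega}$. With $w=z(t)+u$ we have $e^{2i\psi(u,t)}=w/\bar w$, so $H(\psi(u,t),t)$ is the time derivative of $w^2/\bar w$. Hence $F=0$ a.e., and $h$ is orthogonal to $A\cal B$ by (\ref{eq:adj}).

Let $Z=\arg(1+\e_1/z(t))$. Both $Z$ and $\nabla Z$ are centered and $O(\varrho)$. Taylor's formula and Gaussian integration by parts give
\begin{align*}
\int h\,\dot\ell\,p\,dy&=\nabla\beta\ \esp H'(\beta+Z,t)+\tfrac12H''(\beta,t)\,\nabla\esp Z^2+O(\varrho^3),\\
\int h\,(y-\beta)\,p\,dy&=\esp[ZH(\beta+Z,t)]+\sigma^2\,\esp H'(\beta+Z,t)=v\,\esp H'(\beta+Z,t)+O(\varrho^3).
\end{align*}
By (\ref{eq:iso}) it follows that
$$
\langle\dot\ell-\tilde\ell,h\rangle=\frac{\varrho^2}8\int_{t'}^{t''}H''(\beta(t),t)\,\nabla|z(t)|^{-2}\,dt+O(\varrho^3).
$$
Combine the two translation derivatives into $\partial_z$. If $U$ is the inside of the loop, Green's formula turns the integral into
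$$
\oint\Big(\frac{8\,dz}{z\bar z^2}-\frac{16\,d\bar z}{\bar z^3}\Big)=\mp32i\int_U\frac{e^{2i\arg x}}{|x|^4}\,dx .
$$
The last integrand stays in an open half-plane bounded by a line through $0$, so the integral is not zero. For small $\varrho$, some component of $\dot\ell-\tilde\ell$ is thus outside the closed span of $A\cal B$.
\end{proof}

We do not determine $I^*$ for trajectories with loops, for observation noises that fail Assumption \ref{ass:g}, or for other functions $\Psi$. In those cases Theorem \ref{th:wls} still applies under its own assumptions, but $\hat\theta_n$ need not be efficient.

\end{document}
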